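\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,enumerate,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\CR}{\hat{\bf C}_{\rm R}}
\newcommand{\asto}{\xrightarrow{\rm a.s.}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Deterministic Equivalent for Robust MVDR
Beamforming with Distinct, Separated Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the deterministic equivalent found by Yang, Chai and Ma for the output power of a minimum variance distortionless response (MVDR) beamformer built on Maronna's scatter estimator. We work under the conditions that their proof needs: finitely many distinct spikes above the detection threshold, and a sensor-to-snapshot ratio below a bound set by the weight function. The existing proof rests on Couillet's theorem on robust spiked random matrices. We replace that theorem by two explicit constructions: deterministic weights that enclose Maronna's weights, and one test vector for each spike. The only random matrix inputs are the Mar\v{c}enko--Pastur law and two Gaussian concentration bounds. We also recover the optimal shrinkage weights and, when the noise level is known and the average texture tends to one, the consistency of their sample estimates.
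\end{abstract}

\section{Introduction}

The minimum variance distortionless response (MVDR) beamformer~\cite{capon} requires the inverse covariance matrix of the array data. This matrix is hard to estimate when the number of sensors $N$ is comparable to the number of snapshots $n$, and harder still when the noise is impulsive. Yang, McKay and Couillet~\cite{ymc} dealt with the first difficulty by shrinking the leading sample eigenvalues under a spiked covariance model. Yang, Chai and Ma~\cite{ycm} dealt with both by applying the same design to Maronna's robust scatter estimator~\cite{maronna}. Their main theorem is a deterministic equivalent of the output power, uniform in the shrinkage weights.

Maronna's estimator is a weighted sample covariance matrix in which each weight depends on all the data. For elliptical samples, Couillet, Pascal and Silverstein~\cite{cps} showed that each weight is asymptotically a function of its own noise texture, under a tail condition on the textures. Concentration bounds were later obtained for light-tailed data~\cite{rkn} and for a regularized estimator~\cite{lc}. Couillet~\cite{couillet} extended~\cite{cps} to a low-rank signal in impulsive noise. He located the isolated eigenvalues through a determinant equation, repeated this analysis for the leave-one-out matrices in order to control the weights, and computed the eigenvector overlaps by contour integration. The proof in~\cite{ycm} substitutes these overlaps into the output power, so nearly all of its difficulty lies in~\cite{couillet}.

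This paper proves the theorem of~\cite{ycm} without using any result on robust estimators or spiked models. The hypotheses implicit in~\cite{ycm} are written out in Assumptions~\ref{as:model} and~\ref{as:spikes}. In particular, the spikes are distinct and lie above the detection threshold. We first perturb the limiting weights in two opposite directions and check that this gives a subsolution and a supersolution of Maronna's equation. The true weights lie between the two. We then write down an approximate eigenvector for each spike and read the overlap from its norm.

Several ingredients are borrowed. The comparison principle is Yates's argument for standard interference functions~\cite{yates}, which~\cite{cps} uses for existence and uniqueness. The leave-one-out form of Maronna's equation also comes from~\cite{cps}. The splitting into signal and noise blocks and the resolvent form of an outlier eigenvector are familiar from Paul~\cite{paul} and from Benaych-Georges and Nadakuditi~\cite{bgn}. The final expansion of the output power is that of~\cite{ymc,ycm}. Our contribution is the choice of the enclosing weights and the resulting direct route to the theorem.

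\section{Background}

\subsection{Array model}

The snapshots are
\begin{equation}
{\bf x}_j={\bf y}_j+\sigma\sqrt{\tau_j}\,{\bf o}_j,\qquad
{\bf y}_j=\sum_{i=1}^m\sqrt{p_i}\,{\bf a}_i z_i(j),\qquad j=1,\ldots,n.
\end{equation}
The steering vectors ${\bf a}_i\in\mathbb C^N$ are deterministic, linearly independent and of unit norm, and $p_i>0$. The $z_i(j)$ are standard complex Gaussian and the ${\bf o}_j$ are uniform on the sphere of radius $\sqrt N$. They are independent of each other and of the textures $\tau_j>0$. We realize ${\bf o}_j=\varrho_j{\bf g}_j$, where ${\bf g}_j$ is standard complex Gaussian and $\varrho_j=\sqrt N/\|{\bf g}_j\|$.

Rescaling the data changes neither the beamformer below nor its normalized output power, so we take $\sigma=1$. The population covariance matrix is then
\begin{equation}
{\bf C}_N={\bf I}_N+\sum_{i=1}^m p_i{\bf a}_i{\bf a}_i^H
={\bf I}_N+\sum_{i=1}^m t_i{\bf v}_i{\bf v}_i^H,
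\end{equation}
with orthonormal ${\bf v}_i$ and spikes $t_i>0$. The look direction ${\bf a}={\bf a}_1$ lies in the span of the ${\bf v}_i$. Hence the numbers $k_i=|{\bf v}_i^H{\bf a}|^2$, which may depend on $N$, sum to one.

\subsection{Maronna's estimator and the shrinkage beamformer}

Let $u:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing, and let $\phi(x)=xu(x)$ increase strictly to a finite limit $\phi_\infty>1$. Maronna's estimator $\CR$ is the positive definite solution of
\begin{equation}\label{eq:maronna}
{\bf Z}=\frac1n\sum_{j=1}^n u\Big(\frac1N{\bf x}_j^H{\bf Z}^{-1}{\bf x}_j\Big){\bf x}_j{\bf x}_j^H .
\end{equation}
Denote its eigenvalues by $\lambda_1\ge\cdots\ge\lambda_N$ and its orthonormal eigenvectors by ${\bf u}_i$. The beamformer of~\cite{ycm} is ${\bf Pa}/({\bf a}^H{\bf Pa})$, with normalized output power $\rho({\bm w})$, where
\begin{equation}
{\bf P}={\bf I}_N+\sum_{i=1}^m w_i{\bf u}_i{\bf u}_i^H,\qquad
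\rho({\bm w})=\frac{{\bf a}^H{\bf P}{\bf C}_N{\bf P}{\bf a}}{({\bf a}^H{\bf P}{\bf a})^2}.
\end{equation}
The shrinkage vector ${\bm w}$ ranges over $\mathcal L^m=[-1+\xi,w_{\max})^m$, for fixed $\xi\in(0,1)$ and $w_{\max}>0$.

\section{Asymptotic Analysis of the Robust Beamformer}

\subsection{Robust weights and spike eigenvectors}

\begin{assumption}\label{as:model}\hfill
\begin{enumerate}[a.]
\item Almost surely, the empirical distribution of $\tau_1,\ldots,\tau_n$ converges weakly to a probability measure $\nu$ of mean one.
\item $c_N=N/n\to c\in(0,1/\phi_\infty)$.
\item The number $m$ and the spikes $t_i$ are fixed.\footnote{The proofs are unchanged if the $t_i$ depend on $N$ and converge. Assumption~\ref{as:spikes} and the numbers $\Lambda_i$ then refer to the limits.}
\end{enumerate}
\end{assumption}

As in~\cite{couillet,ycm}, put $g(x)=x/(1-c\phi(x))$, $v=u\circ g^{-1}$ and $\psi(r)=rv(r)$. These definitions give
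\begin{equation}\label{eq:psi}
g^{-1}(r)=\frac{r}{1+c\psi(r)},\qquad \frac{\psi}{1+c\psi}=\phi\circ g^{-1}.
\end{equation}
Thus $v$ is positive, continuous and nonincreasing, and $\psi$ increases strictly to $\psi_\infty=\phi_\infty/(1-c\phi_\infty)$. Like~\cite{ycm}, we take it as part of Assumption~\ref{as:model} that some $\gamma>0$ solves
\begin{equation}\label{eq:gamma}
\int\frac{\psi(\gamma\tau)}{1+c\psi(\gamma\tau)}\,\nu(d\tau)=1.
\end{equation}

\begin{proposition}[Robust Weights]\label{pr:weights}
Let Assumption~\ref{as:model} hold. Almost surely, for all large $n$, equation \eqref{eq:maronna} has a unique positive definite solution $\CR=\frac1n\sum_j\hat d_j{\bf x}_j{\bf x}_j^H$, and its weights satisfy
\[
\max_{j\le n}\big|\hat d_j/v(\gamma\tau_j)-1\big|\asto0 .
\]
\end{proposition}
\emph{Proof:} See Appendix~\ref{app:weights}.

\medskip
Put $b(\tau)=\tau v(\gamma\tau)\le\psi_\infty/\gamma$. The noise part of $\CR$ is modeled by ${\bf W}=\frac1n\sum_j b(\tau_j){\bf g}_j{\bf g}_j^H$. Let $\mu$ be the limiting spectral distribution of ${\bf W}$, and fix any constant $S$ with
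\[
\limsup_n\|{\bf W}\|\le S\quad\text{almost surely}.
\]
The value $S^+=(1+\sqrt c)^2\psi_\infty/\gamma$ used in~\cite{couillet} is always allowed. The right edge of the support of $\mu$ is allowed whenever $\|{\bf W}\|$ converges to it. On $(S,\infty)$, the function $\delta(x)=c\int(\lambda-x)^{-1}\mu(d\lambda)$ is negative, increases to zero, and solves
\begin{equation}\label{eq:delta}
x=-\frac c\delta+\int\frac{b(\tau)}{1+\delta b(\tau)}\,\nu(d\tau).
\end{equation}
Appendix~\ref{app:vectors} verifies this equation and shows that its denominators $1+\delta b(\tau)$ are positive and bounded away from zero. With $\delta=\delta(x)$, define
\begin{equation}\label{eq:JH}
J_l=\int\frac{v(\gamma\tau)}{(1+\delta b(\tau))^l}\,\nu(d\tau)\quad(l=1,2),\qquad
H=1-\frac1c\int\frac{\delta^2b(\tau)^2}{(1+\delta b(\tau))^2}\,\nu(d\tau),
\end{equation}
\begin{equation}\label{eq:ts}
t(x)=-\frac{c}{\delta J_1},\qquad s(x)=\frac{J_1H}{J_2}.
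\end{equation}
Both $|\delta|$ and $J_1$ decrease in $x$, so $t(x)$ increases strictly and continuously to infinity. The detection threshold is $t_-=\lim_{x\downarrow S}t(x)$.

\begin{assumption}\label{as:spikes}
The spikes are distinct and separated from the noise: $t_1>\cdots>t_m>t_-$.
\end{assumption}

Define $\Lambda_1>\cdots>\Lambda_m>S$ by $t(\Lambda_i)=t_i$, and put $s_i=s(\Lambda_i)$.

\begin{proposition}[Spike Eigenvectors]\label{pr:vectors}
Let Assumptions~\ref{as:model} and~\ref{as:spikes} hold. For $i,l\le m$ with $l\ne i$, we have $0<s_i<1$ and
\[
\lambda_i\asto\Lambda_i,\qquad |{\bf v}_i^H{\bf u}_i|^2\asto s_i,\qquad {\bf v}_l^H{\bf u}_i\asto0 .
\]
\end{proposition}
\emph{Proof:} See Appendix~\ref{app:vectors}.

\subsection{The deterministic equivalent and its minimizer}

The following is the main theorem of~\cite{ycm}.

\begin{theorem}[Deterministic Equivalent]\label{th:main}
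Let Assumptions~\ref{as:model} and~\ref{as:spikes} hold. Then
$\sup_{{\bm w}\in\mathcal L^m}|\rho({\bm w})-\bar\rho({\bm w})|\asto0$, where
\begin{equation}\label{eq:rhobar}
\bar\rho({\bm w})=
\frac{1+\sum_{i=1}^m k_i\big[s_i(2w_i+w_i^2)+t_i(1+s_iw_i)^2\big]}
{\big(1+\sum_{i=1}^m k_is_iw_i\big)^2}.
\end{equation}
The same holds with $s(\lambda_i)$ in place of $s_i$.
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:main}.

\medskip
Expanding the numerator gives the form used in~\cite{ycm}, with quadratic coefficients $s_ik_i(1+t_is_i)$, linear coefficients $2s_ik_i(1+t_i)$ and constant term $1+\sum_it_ik_i$. The shrinkage weights are found there as a stationary point. The Cauchy--Schwarz inequality shows that they give the global minimum.

\begin{theorem}[Optimal Shrinkage]\label{th:opt}
Let Assumptions~\ref{as:model} and~\ref{as:spikes} hold, and put
\begin{equation}\label{eq:wstar}
\bar w_i^*=\frac{\chi-t_i}{1+t_is_i},\qquad
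\chi=\sum_{l=1}^m\frac{t_lk_l(1-s_l)}{1+t_ls_l}\bigg/\sum_{l=1}^m\frac{k_l(1-s_l)}{1+t_ls_l}.
\end{equation}
Then $\bar{\bm w}^*$ minimizes $\bar\rho$ over all ${\bm w}\in\mathbb R^m$ at which $\bar\rho$ is defined. In particular, it minimizes $\bar\rho$ over $\mathcal L^m$ whenever it belongs to $\mathcal L^m$.
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:opt}.

\subsection{Sample-based shrinkage weights}

The estimators of~\cite{couillet,ycm} are built from
\[
\hat q_j=\frac1N{\bf x}_j^H\Big(\CR-\frac{\hat d_j}{n}{\bf x}_j{\bf x}_j^H\Big)^{-1}{\bf x}_j,\qquad
\hat\gamma=\frac1n\sum_j\hat q_j,\qquad \hat\tau_j=\hat q_j/\hat\gamma .
\]
In \eqref{eq:delta}--\eqref{eq:ts}, keep the function $v$ and replace $c$, $\gamma$ and $\nu$ by $c_N$, $\hat\gamma$ and the empirical distribution of the $\hat\tau_j$. Let $\hat\delta_i$ be the negative root of \eqref{eq:delta} nearest to zero when $x=\lambda_i$. (For a general noise level, take $x=\lambda_i/\sigma^2$.) Let $\hat t_i$ and $\hat s_i$ be the resulting values of \eqref{eq:ts}, and put $\hat k_i=|{\bf u}_i^H{\bf a}|^2/\hat s_i$. Define $\hat{\bm w}^*$ by inserting these estimates in \eqref{eq:wstar}.

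\begin{theorem}[Consistency]\label{th:sample}
Let Assumptions~\ref{as:model} and~\ref{as:spikes} hold, and suppose that $\frac1n\sum_j\tau_j\asto1$. Then $\hat{\bm w}^*-\bar{\bm w}^*\asto{\bf 0}$.
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:sample}.

\medskip
The condition on the average texture is not stated in~\cite{ycm}. It enters because the $\hat\tau_j$ average to one by construction. It holds for independent textures with law $\nu$, and Theorem~\ref{th:main} does not use it.

\section{Comparison with the Existing Proof}

\subsection{Hypotheses}

The assumption displayed in~\cite{ycm} mentions neither $c\phi_\infty<1$ nor Assumption~\ref{as:spikes}, but the proof there uses both. The first condition makes $g$ a bijection of $[0,\infty)$. Separation is invoked in Appendix~A of~\cite{ycm}, and the overlap formula quoted there, \cite[Theorem~2]{couillet}, assumes $c\phi_\infty<1$ and $t_i>t_-$ with $S=S^+$. That formula applies to a single eigenvector only when the spike is simple.

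Distinctness cannot be dropped from the statement. Take $m=2$, orthogonal steering vectors, $t_1=t_2=t$ and ${\bm w}=(w,0)$ with $w\neq0$. The choice ${\bf v}_1={\bf a}$ gives $\bar\rho=1+t+s_1(1-s_1)w^2/(1+s_1w)^2$. The equally valid choice ${\bf v}_2={\bf a}$ gives $\bar\rho=1+t$. Yet $\rho$ does not depend on this choice. The remark at the end of Appendix~\ref{app:A} shows what remains true for equal spikes.

In the other direction, \cite{cps,couillet} assume that $\nu((x,\infty))=o(\phi(\alpha x)-\phi(\beta x))$ as $x\to\infty$, for all $\alpha>\beta>0$. We do not need this condition.

\subsection{Method}

The tail condition compensates for the flatness of $\phi$ at infinity. We avoid the issue by perturbing the argument of $v$, from $\gamma\tau$ to $(\theta\tau+\varepsilon)_+$. This leaves a margin proportional to $1+\tau_j$, while the random error is $o(1+\tau_j)$. Small, moderate and large textures are therefore handled by one inequality. The leave-one-out matrices need only a lower bound, which we obtain by projecting out the signal.

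For the eigenvectors, one algebraic identity and eigenvalue interlacing take the place of the determinant equation and the contour integrals. Appendix~\ref{app:A} contains the entire proof of Theorem~\ref{th:main}, including the part that~\cite{ycm} imports from~\cite{couillet}. The counterpart of the argument written out in~\cite{ycm} is Appendix~\ref{app:main} alone.

\section{Conclusion}

For distinct, separated spikes and $c\phi_\infty<1$, the deterministic equivalent of the robust MVDR output power follows from a comparison principle, one test vector per spike, and three classical facts about Gaussian matrices. The argument needs no tail condition on the textures.

\begin{thebibliography}{99}\small
\bibitem{capon} J.~Capon, ``High-resolution frequency-wavenumber spectrum analysis,'' \emph{Proc. IEEE}, vol.~57, 1969.
\bibitem{ymc} L.~Yang, M.~R. McKay, and R.~Couillet, ``High-dimensional MVDR beamforming: Optimized solutions based on spiked random matrix models,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018.
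\bibitem{ycm} L.~Yang, S.~Chai, and M.~Ma, ``Robust high-dimensional MVDR beamforming under heavy-tailed noise via spiked covariance modeling,'' arXiv preprint, Sept. 2026.
\bibitem{maronna} R.~A. Maronna, ``Robust M-estimators of multivariate location and scatter,'' \emph{Ann. Statist.}, vol.~4, 1976.
\bibitem{cps} R.~Couillet, F.~Pascal, and J.~W. Silverstein, ``The random matrix regime of Maronna's M-estimator with elliptically distributed samples,'' \emph{J. Multivariate Anal.}, vol.~139, 2015, arXiv:1311.7034.
\bibitem{rkn} E.~Romanov, G.~Kur, and B.~Nadler, ``Tyler's and Maronna's M-estimators: Non-asymptotic concentration results,'' arXiv:2206.10167.
\bibitem{lc} C.~Louart and R.~Couillet, ``A concentration of measure and random matrix approach to large dimensional robust statistics,'' arXiv:2006.09728.
\bibitem{couillet} R.~Couillet, ``Robust spiked random matrices and a robust G-MUSIC estimator,'' \emph{J. Multivariate Anal.}, vol.~140, 2015, arXiv:1404.7685.
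\bibitem{yates} R.~D. Yates, ``A framework for uplink power control in cellular radio systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~13, 1995.
\bibitem{paul} D.~Paul, ``Asymptotics of sample eigenstructure for a large dimensional spiked covariance model,'' \emph{Statist. Sinica}, vol.~17, 2007.
\bibitem{bgn} F.~Benaych-Georges and R.~R. Nadakuditi, ``The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices,'' \emph{Adv. Math.}, vol.~227, 2011.
\bibitem{bs} Z.~D. Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{sb} J.~W. Silverstein and Z.~D. Bai, ``On the empirical distribution of eigenvalues of a class of large dimensional random matrices,'' \emph{J. Multivariate Anal.}, vol.~54, 1995.
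\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:A}

We condition on the textures and write $\bar d_j=v(\gamma\tau_j)$ and $b_j=\tau_j\bar d_j$. We use three classical facts. In the first two, $\eta>0$ is arbitrary and the bound fails with probability exponentially small in $n$.
\begin{description}
\item[(G1)] If $k/n\to c'\in(c,1]$ and ${\bf G}$ is an $N\times k$ standard complex Gaussian matrix, then the singular values of ${\bf G}/\sqrt n$ lie within $\eta$ of $[\sqrt{c'}-\sqrt c,\sqrt{c'}+\sqrt c]$. This is the Bai--Yin theorem~\cite{bs} with Gaussian concentration~\cite{vershynin}.
\item[(G2)] If ${\bf g}$ is a standard complex Gaussian vector of dimension $O(n)$ and the matrix ${\bf E}$ is independent of it, then $|{\bf g}^H{\bf E}{\bf g}-\tr{\bf E}|\le\eta n\|{\bf E}\|$. This follows from the Hanson--Wright inequality~\cite{vershynin}.
\item[(MP)] For independent standard complex Gaussian vectors ${\bf g}_j$ of dimension $(c+o(1))n$, the spectral distribution of $\frac1n\sum_jb_j{\bf g}_j{\bf g}_j^H$ converges almost surely to a measure $\mu$ that depends only on $c$ and the law of $b$ under $\nu$. The function $\delta(x)=c\int(\lambda-x)^{-1}\mu(d\lambda)$ solves \eqref{eq:delta} for $\operatorname{Im}x>0$. This is the Mar\v{c}enko--Pastur theorem~\cite{sb}.
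\end{description}
By the Borel--Cantelli lemma, any $O(n)$ bounds of the first two types hold together for all large $n$. Accordingly, every $o(\cdot)$ and $O(\cdot)$ below is almost sure and uniform in $j$. The parameters $\theta$, $\varepsilon$ and $x$ need only take countably many values. In particular, (G2) gives
\begin{equation}\label{eq:basic}
\varrho_j=1+o(1),\qquad \|{\bf y}_j\|^2=o(n),\qquad \textstyle\sum_j\|{\bf y}_j\|^2=O(n).
\end{equation}

\subsection{Enclosing the weights: proof of Proposition~\ref{pr:weights}}\label{app:weights}

For $d\in(0,\infty)^n$, let ${\bf Z}={\bf Z}(d)=\frac1n\sum_jd_j{\bf x}_j{\bf x}_j^H$, and let ${\bf Z}_j$ be the same sum without its $j$th term. Both are almost surely invertible when $n>N$. Put $Q_j=\frac1N{\bf x}_j^H{\bf Z}^{-1}{\bf x}_j$ and $q_j=\frac1N{\bf x}_j^H{\bf Z}_j^{-1}{\bf x}_j$. The Sherman--Morrison formula and $\tr({\bf Z}^{-1}{\bf Z})=N$ give
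\begin{equation}\label{eq:loo}
\frac1{Q_j}=\frac1{q_j}+c_Nd_j,\qquad \frac1n\sum_jd_jQ_j=1 .
\end{equation}

\emph{Step 1: comparison.} The solutions of \eqref{eq:maronna} are the matrices ${\bf Z}(d)$ for which $d$ is a fixed point of $\Phi(d)=(u(Q_j))_{j\le n}$. This map is continuous and preserves the entrywise order. For $\kappa>1$ we have $\Phi(\kappa d)<\kappa\Phi(d)$ in every entry, because $\phi(Q_j/\kappa)<\phi(Q_j)$. It follows that
\begin{equation}\label{eq:compare}
d\le\Phi(d)\ \text{ and }\ \Phi(d')\le d'\quad\Longrightarrow\quad d\le d'.
\end{equation}
Indeed, if $\kappa=\max_jd_j/d_j'>1$, then $d\le\Phi(d)\le\Phi(\kappa d')<\kappa d'$, which contradicts the choice of $\kappa$.

In particular, there is at most one fixed point. There is one as soon as some $d$ satisfies $d\le\Phi(d)$, since the iterates of $d$ then increase and are bounded by $u(0)$.

\emph{Step 2: trial weights.} Fix $\theta>0$ and $\varepsilon\in\mathbb R$, and take
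\[
r(\tau)=(\theta\tau+\varepsilon)_+,\qquad r_j=r(\tau_j),\qquad d_j=v(r_j).
\]
Note that $(1+\tau)v(r(\tau))$ is bounded. By \eqref{eq:psi} and \eqref{eq:gamma}, $\nu((0,\infty))\ge1/\phi_\infty>c$. Hence the continuous function
\[
F(T)=\int\frac{T\tau v(r(\tau))}{1+cT\tau v(r(\tau))}\,\nu(d\tau)
\]
increases strictly from $0$ to a limit greater than $1$. We claim that
\begin{equation}\label{eq:q}
q_j=T_*\tau_j+o(1+\tau_j),\qquad\text{where }F(T_*)=1.
\end{equation}

We first show that $\|{\bf Z}_j^{-1}\|=O(1)$. There are $c'\in(c,1)$ and $\tau_0>0$ such that, for large $n$, we can select $k=\lceil c'n\rceil$ indices $l\ne j$ with $\tau_l>\tau_0$. These satisfy $\tau_ld_l\ge\kappa_0:=\tau_0v(\theta\tau_0+|\varepsilon|)$, since $\tau v(\theta\tau+|\varepsilon|)$ increases with $\tau$. Let ${\bf X}$ and ${\bf G}$ have the selected columns ${\bf x}_l/\sqrt{\tau_l}$ and ${\bf g}_l$. The signal part of ${\bf X}$ has rank at most $m$. It is therefore annihilated on the right by a $k\times(k-m)$ isometry ${\bf U}$ that depends only on the signals. Then ${\bf GU}$ is standard Gaussian, and $\|{\bf XU}-{\bf GU}\|\le\|{\bf G}\|\max_l|\varrho_l-1|=o(\sqrt n)$. By (G1),
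\[
{\bf Z}\succeq{\bf Z}_j\succeq\frac{\kappa_0}n{\bf XU}({\bf XU})^H\succeq\kappa_0\big((\sqrt{c'}-\sqrt c)^2-o(1)\big){\bf I}_N .
\]

Thus $T_n=\frac1N\tr{\bf Z}^{-1}$ is bounded. The difference ${\bf Z}_j^{-1}-{\bf Z}^{-1}$ has rank one and bounded norm, so its trace is $O(1)$. Since ${\bf Z}_j$ is independent of ${\bf g}_j$, (G2) gives $\frac1N{\bf g}_j^H{\bf Z}_j^{-1}{\bf g}_j=T_n+o(1)$. Expanding ${\bf x}_j={\bf y}_j+\sqrt{\tau_j}\varrho_j{\bf g}_j$ and using \eqref{eq:basic}, we get $q_j=T_n\tau_j+o(1+\tau_j)$. Now \eqref{eq:loo} gives
\[
1=\frac1n\sum_j\frac{d_jq_j}{1+c_Nd_jq_j}=F(T_n)+o(1),
\]
because the integrand of $F$ is bounded, continuous in $\tau$ and uniformly Lipschitz in $T$. Hence $T_n\to T_*$, which proves \eqref{eq:q}.

\emph{Step 3: the enclosure.} When $\varepsilon=0$, the number $F(\theta)$ is the left side of \eqref{eq:gamma} with $\theta$ in place of $\gamma$. So $T_*=\gamma$ if $(\theta,\varepsilon)=(\gamma,0)$. If $\theta\ne\gamma$ and $|\varepsilon|$ is small enough, then $F(\theta)-1$ has the sign of $\theta-\gamma$, and so does $\theta-T_*$. Choose such an $\varepsilon$ with this sign too. By \eqref{eq:q}, there is $\eta>0$ such that, for large $n$ and all $j$,
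\[
r_j/q_j\le1-\eta\quad\text{if }\theta<\gamma,\qquad\quad
r_j/q_j\ge1+\eta\quad\text{if }\theta>\gamma .
\]
For $r_j>0$, equations \eqref{eq:psi} and \eqref{eq:loo} give
\[
\frac{r_j}{Q_j}-\frac{r_j}{g^{-1}(r_j)}=\frac{r_j}{q_j}-1+(c_N-c)\psi(r_j)=\frac{r_j}{q_j}-1+o(1).
\]
If $\theta<\gamma$, we conclude that $Q_j\ge g^{-1}(r_j)$, which is also true when $r_j=0$. Applying $u$ gives $\Phi(d)\le d$. If $\theta>\gamma$, all $r_j$ are positive and we get $\Phi(d)\ge d$ in the same way.

By Step~1, the fixed point $\hat d$ exists, is unique, and lies between the trial weights with $\theta>\gamma$ and those with $\theta<\gamma$. It remains to note that
\begin{equation}\label{eq:ratio}
\sup_{\tau\ge0}\Big|\frac{v((\theta\tau+\varepsilon)_+)}{v(\gamma\tau)}-1\Big|\to0
\qquad\text{as }(\theta,\varepsilon)\to(\gamma,0).
\end{equation}
For $\tau\le1$, this follows from the continuity and positivity of $v$. For $\tau\ge1$, the ratio of the two arguments tends to one uniformly, and $v(r)/\kappa\le v(\kappa r)\le v(r)$ for $\kappa\ge1$. \hfill$\square$

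\subsection{A test vector for each spike: proof of Proposition~\ref{pr:vectors}}\label{app:vectors}

Let ${\bf Y}$ have columns $(\bar d_j/n)^{1/2}({\bf y}_j+\sqrt{\tau_j}{\bf g}_j)$. The $\bar d_j$ and $b_j$ are bounded. So by (G1) and \eqref{eq:basic}, $\|{\bf Y}\|=O(1)$, and replacing ${\bf g}_j$ by ${\bf o}_j$ changes ${\bf Y}$ by $o(1)$ in norm. Proposition~\ref{pr:weights} then gives
\begin{equation}\label{eq:CY}
\|\CR-{\bf YY}^H\|\to0 .
\end{equation}
Work in an orthonormal basis that begins with ${\bf v}_1,\ldots,{\bf v}_m$. Let ${\bf A}$ consist of the first $m$ rows of ${\bf Y}$, and let ${\bf B}$ consist of the others. The entries $A_{ij}$ are independent complex Gaussians of variance $(t_i+\tau_j)\bar d_j/n$, independent of ${\bf B}$. The matrix ${\bf BB}^H$ is a principal submatrix of ${\bf W}$, so $\|{\bf B}\|^2\le S+o(1)$. For fixed $x>S$ and large $n$, put
\[
{\bf R}=(x{\bf I}_n-{\bf B}^H{\bf B})^{-1},\qquad {\bf M}(x)=x{\bf ARA}^H\in\mathbb C^{m\times m}.
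\]

\emph{Step 1: the limit of ${\bf M}$.} Let ${\bm\beta}_j$ be the $j$th column of ${\bf B}$. The Schur complement formula gives
\[
\frac1{xR_{jj}}=1+{\bm\beta}_j^H\big({\bf BB}^H-{\bm\beta}_j{\bm\beta}_j^H-x{\bf I}\big)^{-1}{\bm\beta}_j
=1+b_j\delta(x)+o(1).
\]
The second equality uses (G2), the same rank-one trace bound as before, and (MP). Since $0<R_{jj}\le1/(x-\|{\bf B}\|^2)$, we obtain
\begin{equation}\label{eq:positive}
1+b_j\delta(x)\ge1-S/x-o(1).
\end{equation}
Hence $1+b(\tau)\delta(x)\ge1-S/x$ on the support of $\nu$, and \eqref{eq:delta} extends by continuity to real $x>S$. Applying (G2) to the rows of ${\bf A}$, singly and in pairs, we find that the off-diagonal entries of ${\bf M}(x)$ tend to zero and that
\begin{equation}\label{eq:f}
M_{ii}(x)=\frac1n\sum_j(t_i+\tau_j)\bar d_j\,xR_{jj}+o(1)
\to f_i(x):=\int\frac{(t_i+\tau)v(\gamma\tau)}{1+\delta b(\tau)}\,\nu(d\tau)
=x+\frac c\delta+t_iJ_1 .
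\end{equation}
The last equality is \eqref{eq:delta}. In particular, $f_i(\Lambda_i)=\Lambda_i$.

\emph{Step 2: the test vector.} Take $x=\Lambda_i$, let ${\bf e}_i$ be the $i$th coordinate vector of $\mathbb C^m$, and define
\[
{\bm\varphi}_i=\begin{bmatrix}{\bf e}_i\\ {\bf BRA}^H{\bf e}_i\end{bmatrix}.
\]
Since ${\bf I}+{\bf B}^H{\bf BR}=x{\bf R}$, we have ${\bf Y}^H{\bm\varphi}_i=x{\bf RA}^H{\bf e}_i$. Therefore
\begin{equation}\label{eq:test}
({\bf YY}^H-\Lambda_i{\bf I}){\bm\varphi}_i
=\begin{bmatrix}{\bf M}(\Lambda_i){\bf e}_i-\Lambda_i{\bf e}_i\\ {\bf 0}\end{bmatrix},
\end{equation}
whose norm tends to zero by Step~1. As $\|{\bm\varphi}_i\|\ge1$, \eqref{eq:CY} shows that $\CR$ has an eigenvalue within $o(1)$ of each of the $m$ distinct numbers $\Lambda_i>S$. On the other hand, Cauchy interlacing and \eqref{eq:CY} give $\lambda_{m+1}\le\|{\bf B}\|^2+o(1)\le S+o(1)$. So $\lambda_i\to\Lambda_i$, and all other eigenvalues stay away from $\Lambda_i$. Expanding ${\bm\varphi}_i$ in the eigenbasis of $\CR$, we conclude that, up to a phase,
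\[
{\bf u}_i={\bm\varphi}_i/\|{\bm\varphi}_i\|+o(1).
\]
The first block of ${\bm\varphi}_i$ is ${\bf e}_i$. It thus remains to show that $\|{\bm\varphi}_i\|^2\to1/s_i>1$.

\emph{Step 3: its norm.} The derivative of $x{\bf R}$ with respect to $x$ is $-{\bf RB}^H{\bf BR}$, so $\|{\bm\varphi}_i\|^2=1-M_{ii}'(\Lambda_i)$. The function $M_{ii}$ is convex for $x>\|{\bf B}\|^2$, being a nonnegative combination of functions $x/(x-\lambda)$ with $0\le\lambda\le\|{\bf B}\|^2$. Its derivative lies between its left and right difference quotients, so \eqref{eq:f} gives $M_{ii}'(\Lambda_i)\to f_i'(\Lambda_i)$. The integral in \eqref{eq:f} shows that $f_i'<0$.

To evaluate the limit, differentiate \eqref{eq:delta} to get $c\delta'/\delta^2=1/H$, and note that $dJ_1/d\delta=(J_2-J_1)/\delta$. At $x=\Lambda_i$ we have $t_i=-c/(\delta J_1)$, and hence
\[
1-f_i'(\Lambda_i)=\delta'\Big(\frac c{\delta^2}-t_i\frac{J_2-J_1}\delta\Big)
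=\frac{c\delta'}{\delta^2}\,\frac{J_2}{J_1}=\frac1{s_i}.
\]
This proves Proposition~\ref{pr:vectors}. \hfill$\square$

\subsection{The output power}\label{app:main}

Let ${\bf V}=[{\bf v}_1,\ldots,{\bf v}_m]$. Proposition~\ref{pr:vectors} says that ${\bf V}^H{\bf u}_i{\bf u}_i^H{\bf V}\to s_i{\bf e}_i{\bf e}_i^H$. Since ${\bf P}^2={\bf I}+\sum_i(2w_i+w_i^2){\bf u}_i{\bf u}_i^H$, we have, uniformly on the bounded set $\mathcal L^m$,
\begin{equation}\label{eq:compress}
{\bf V}^H{\bf PV}=\diag(1+s_iw_i)+o(1),\qquad
{\bf V}^H{\bf P}^2{\bf V}=\diag\big(1+s_i(2w_i+w_i^2)\big)+o(1).
\end{equation}
As ${\bf a}={\bf VV}^H{\bf a}$, we may substitute \eqref{eq:compress} into
\[
\rho({\bm w})=\frac{{\bf a}^H{\bf P}^2{\bf a}+\sum_it_i|{\bf v}_i^H{\bf Pa}|^2}{({\bf a}^H{\bf Pa})^2}.
\]
This gives \eqref{eq:rhobar}. The error is uniform because ${\bf P}\succeq\xi{\bf I}$ keeps the denominator at least $\xi^2$. Finally, $s(\lambda_i)\to s_i$ by continuity, so \eqref{eq:compress} also holds with $s(\lambda_i)$. Theorem~\ref{th:main} follows. \hfill$\square$

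\medskip
\emph{Remark.} Suppose that all spikes exceed $t_-$ but some are equal. Then the convergence still holds uniformly over those ${\bm w}\in\mathcal L^m$ that are constant on each group of equal spikes. Indeed, the convexity argument applies to every quadratic form in ${\bf M}$ and gives ${\bf M}'(x)\to\diag(f_i'(x))$. The Gram matrix of the ${\bm\varphi}_i$ in one group is a principal submatrix of ${\bf I}-{\bf M}'(\Lambda_i)$, so the vectors $\sqrt{s_i}{\bm\varphi}_i$ in that group are asymptotically orthonormal. Step~2 of Appendix~\ref{app:vectors}, with eigenvalues counted by multiplicity, gives $\sum{\bf u}_i{\bf u}_i^H=\sum s_i{\bm\varphi}_i{\bm\varphi}_i^H+o(1)$ over each group. This yields \eqref{eq:compress} for such ${\bm w}$.

\section{Proof of Theorem~\ref{th:opt}}\label{app:opt}

Since $\sum_ik_i=1$, we can write $\bar\rho({\bm w})=K({\bm w},{\bm w})/L({\bm w})^2$, where
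\[
K({\bm w},{\bm w}')=\sum_ik_i\big[(1+t_i)(1+s_iw_i)(1+s_iw_i')+s_i(1-s_i)w_iw_i'\big],\qquad
L({\bm w})=\sum_ik_i(1+s_iw_i).
\]
Here $K({\bm w},{\bm w})>0$, because $0<s_i<1$. Definition \eqref{eq:wstar} says that
\[
(1+t_i)(1+s_i\bar w_i^*)+(1-s_i)\bar w_i^*=1+\chi,\qquad \sum_ik_i(1-s_i)\bar w_i^*=0 .
\]
Multiply the first identity by $k_i(1+s_iw_i)$, sum over $i$, and use the second. This gives $K(\bar{\bm w}^*,{\bm w})=(1+\chi)L({\bm w})$ for every ${\bm w}$, and in particular $L(\bar{\bm w}^*)>0$. By the Cauchy--Schwarz inequality,
\[
\bar\rho({\bm w})\ge\frac{(1+\chi)^2}{K(\bar{\bm w}^*,\bar{\bm w}^*)},
\]
with equality at ${\bm w}=\bar{\bm w}^*$. \hfill$\square$

\section{Proof of Theorem~\ref{th:sample}}\label{app:sample}

By Proposition~\ref{pr:weights}, ${\bf Z}_j(\hat d)$ lies between the matrices $(1\pm o(1)){\bf Z}_j(\bar d)$. So \eqref{eq:q} with $(\theta,\varepsilon)=(\gamma,0)$ gives $\hat q_j=\gamma\tau_j+o(1+\tau_j)$. Averaging over $j$ gives $\hat\gamma\to\gamma$, and hence $\hat\tau_j=\tau_j+o(1+\tau_j)$. By \eqref{eq:ratio},
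\[
v(\hat\gamma\hat\tau_j)=(1+o(1))\bar d_j,\qquad \hat\tau_jv(\hat\gamma\hat\tau_j)=b_j+o(1).
\]
Fix $x_0\in(S,\Lambda_m)$. By \eqref{eq:positive}, the sample versions of the integrals in \eqref{eq:delta} and \eqref{eq:JH} converge to those integrals, uniformly for $\delta\in[\delta(x_0),0]$.

On $[\delta(x_0),0)$, the right side of \eqref{eq:delta} is the inverse of the function $\delta(\cdot)$, so it increases strictly from $x_0$ to infinity. Its sample version is continuous there and is at least $-c_N/\delta$. Since $\lambda_i\to\Lambda_i>x_0$, the sample equation has a root in this interval for large $n$, and every such root tends to $\delta(\Lambda_i)$. Thus $\hat\delta_i\to\delta(\Lambda_i)$, $\hat t_i\to t_i$ and $\hat s_i\to s_i$. Proposition~\ref{pr:vectors} then gives $\hat k_i-k_i\to0$.

The denominators in \eqref{eq:wstar} stay away from zero, because $s_i<1$ and $\sum_ik_i=1$. Hence $\hat{\bm w}^*-\bar{\bm w}^*\to{\bf 0}$. \hfill$\square$

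\end{document}
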